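\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cX}{\mathcal X}
\newcommand{\sS}{\mathscr S}
\newcommand{\hR}{\hat R}
\newcommand{\ve}{\varepsilon}

\title{A Counterexample and a Corrected Risk Bound\\ for Supervised Pattern Discovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the main theorem of Huggins and Rudin on supervised pattern discovery, a uniform risk bound in terms of quasi-Rademacher complexity. The theorem is false as stated. We give an example with one-point patterns in which the bound tends to zero while the uniform deviation stays constant. We then show that one change repairs it: a negative example built from two patterns must carry the random signs of both. With this change the bound holds under the original hypotheses, with the original constants, and in both directions. The proof is short and uses only the inequalities of Jensen, Cauchy--Schwarz and McDiarmid. The leading constant is optimal, and the corrected complexity satisfies a matching converse.
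\end{abstract}

\section{Introduction}

In \emph{supervised pattern discovery}, introduced by Huggins and Rudin \cite{HR}, a learner is shown groups of related observations and must learn to recognize further groups. A typical group, or \emph{pattern}, is a series of burglaries by one offender. Subsets of a known series serve as positive examples, and a negative example is made by adding to such a subset one burglary from another series. Each negative example therefore involves two patterns, and the losses of different patterns are dependent even when the patterns are not.

The main result of \cite{HR}, Theorem 5.1 there, is a uniform risk bound for these dependent losses. Our aim was a simpler proof of it. \textbf{We do not prove the theorem as printed, because it is false.} Its complexity measure gives a negative example the random sign of the pattern being extended, and no sign for the pattern supplying the extra observation. A function class can overfit through that observation without being detected.

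In this paper we give a counterexample, supply the missing sign, and prove the resulting bound with nothing else in the statement weakened. The correction also makes the proof simple. The signs divide the patterns into two groups, and an example with weight $\ve_i+\ve_j$ drops out when its two patterns lie in different groups. What remains is a difference of two independent terms, to which Jensen's inequality applies directly. No ghost sample, decoupling theorem or lemma of \cite{HR} is needed. The bounds in \cite{HR} for the \emph{block} problem concern independent losses and are untouched by our counterexample.

We know of no earlier correction or second proof of the theorem, but our tools have clear precedents. Combining symmetrization with McDiarmid's inequality is the scheme of Bartlett and Mendelson \cite{BM}, which \cite{HR} also follows. Comparing two halves of a sample is the idea behind maximum discrepancy \cite{BBL}, and our converse adapts its comparison with Rademacher complexity in \cite{BM}. Recovering a double sum by averaging over a random set of indices is a standard device in decoupling \cite{BT,dlPG}.

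There is also a large literature on losses that depend on pairs. The usual method writes a $U$-statistic as an average of sums over disjoint pairs \cite{Hoeffding}. It has been applied to ranking \cite{CLV} and to contrastive learning with reused data \cite{HL}. It leads to a different complexity, which can be far larger than ours (Remark 2). The closest relative of our complexity is the jackknife multiplier process of Chen and Kato \cite{CK}, which in order two also weights a pair by the sum of two multipliers. They use Gaussian multipliers to approximate the distribution of a supremum under entropy conditions, whereas we need an inequality valid for every class.

Section \ref{sec:problem} fixes notation, and Section \ref{sec:counter} presents the counterexample. Section \ref{sec:bounds} gives the corrected bound, an extension to unbounded patterns, the converse, and an empirical estimate of the complexity. Appendices \ref{app:change}--\ref{app:main} contain the whole proof of the corrected bound, and Appendix \ref{app:converse} proves the converse.

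\section{The Individual Pattern Discovery Problem}\label{sec:problem}

We use the model of \cite[Section 4]{HR}. Write $\sS(X)$ for the family of finite non-empty subsets of $X$. The data are i.i.d.\ patterns $P_1,\dots,P_n$ from a distribution $\cP$ on $\sS(\cX)$. They form a collection $Q$ with observations $X_Q=\bigcup_iP_i$. We write $P$ for a generic draw from $\cP$.

Let $\cF$ be a non-empty class of functions $f:\sS(\cX)\to[0,1]$, and let $\ell_+(f,U),\ell_-(f,U)\in[0,1]$ be the losses on positive and negative examples. Fix $0<\alpha<1$ and put $\beta:=1-\alpha$. The negative examples for $P$ are
\[
S_-(P,X):=\{U\cup\{x\}: U\in\sS(P),\ x\in X\setminus P\},
\]
and the loss of $f$ on $P$ is
\[
\cL_\alpha(f;P,X):=\frac{\alpha}{|\sS(P)|}\sum_{U\in\sS(P)}\ell_+(f,U)
+\frac{\beta}{|S_-(P,X)|}\sum_{U\in S_-(P,X)}\ell_-(f,U).
\]
The empirical risk, the true risk and their difference are
\[
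\hR_{\alpha,n}(f):=\frac1n\sum_{i}\cL_\alpha(f;P_i,X_Q),\qquad
R_{\alpha,n}:=\E\hR_{\alpha,n},\qquad
L_{\alpha,n}:=\hR_{\alpha,n}-R_{\alpha,n}.
\]
As in \cite{HR}, the patterns are almost surely disjoint and suprema are taken to be measurable. We assume $n\ge2$, since otherwise there are no negative examples and the loss is undefined.

It helps to sort the negative examples by the pattern that supplies $x$. Suppressing $f$ from the notation, set
\[
a_i:=\frac{\alpha}{|\sS(P_i)|}\sum_{U\in\sS(P_i)}\ell_+(f,U),\qquad
b_{ij}:=\frac{\beta}{|\sS(P_i)|}\sum_{U\in\sS(P_i)}\sum_{x\in P_j}\ell_-(f,U\cup\{x\}),
\]
and $N_i:=\sum_{j\ne i}|P_j|$. Then
\begin{equation}\label{eq:loss}
\cL_\alpha(f;P_i,X_Q)=a_i+\sum_{j:\,j\ne i}\frac{b_{ij}}{N_i},
\qquad 0\le a_i\le\alpha,\qquad 0\le b_{ij}\le\beta|P_j|.
\end{equation}
We use \eqref{eq:loss} to extend the loss to all tuples of patterns, disjoint or not. It always lies in $[0,1]$.

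\section{A Counterexample for the Individual Problem}\label{sec:counter}

Let $\ve_1,\dots,\ve_n$ be independent uniform signs, independent of $Q$. With the shifted loss $\tilde\cL_\alpha(f;\cdot,\cdot):=\cL_\alpha(f;\cdot,\cdot)-\cL_\alpha(0;\cdot,\cdot)$, the quasi-Rademacher complexity of \cite{HR} is
\[
\cQ_n:=\E\sup_{f\in\cF}\Big|\frac1n\sum_i\ve_i\tilde\cL_\alpha(f;P_i,X_Q)\Big|.
\]
Theorem 5.1 of \cite{HR} asserts that if $|P|\le B$ almost surely and $0<\delta<1$, then with probability at least $1-\delta$, for all $f\in\cF$,
\begin{equation}\label{eq:claim}
L_{\alpha,n}(f)\le2\cQ_n+\sqrt{\frac{8B_\alpha^2\ln(2/\delta)}{n}},
\qquad B_\alpha:=1+2\beta B.
\end{equation}
The argument given there treats $-L_{\alpha,n}$ instead. The assertion fails for both signs.

\begin{theorem}\label{thm:counter}
Let $0<\alpha<1$ and $c:=\alpha\beta/2$, and take $\ell_+(f,U)=1-f(U)$ and $\ell_-(f,U)=f(U)$. There are a distribution on one-point patterns and a countable class $\cF$ such that, for every $n\ge2$,
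\[
\cQ_n\le\frac{c}{\sqrt{n-1}}
\qquad\text{and}\qquad
\sup_{f\in\cF}L_{\alpha,n}(f)=\sup_{f\in\cF}\big(-L_{\alpha,n}(f)\big)=c\quad\text{almost surely.}
\]
\end{theorem}

\begin{proof}
Let $P_i=\{x_i\}$ with $x_i$ uniform on $[0,1]$. For each finite union $A\subseteq[0,1]$ of intervals with rational endpoints, let $\cF$ contain the function
\[
f_A(\{x\}):=\frac\beta2\,\mathbf 1_A(x),\qquad
f_A(U):=\alpha\,\frac{|U\cap A|}{|U|}\quad\text{for }|U|\ge2.
\]
Write $g_i:=\mathbf 1_A(x_i)$. Then $a_i=\alpha-cg_i$, $b_{ij}=c(g_i+g_j)$ and $N_i=n-1$. The zero function has constant loss $\alpha$. The terms in $g_i$ cancel in \eqref{eq:loss}, leaving
\begin{equation}\label{eq:example}
\tilde\cL_\alpha(f_A;P_i,X_Q)=\frac{c}{n-1}\sum_{j:\,j\ne i}g_j.
\end{equation}
Exchanging the order of summation and using $0\le g_j\le1$ gives
\[
\cQ_n\le\frac{c}{n(n-1)}\sum_j\E\Big|\sum_{i:\,i\ne j}\ve_i\Big|\le\frac{c}{\sqrt{n-1}}.
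\]
Equation \eqref{eq:example} also gives $L_{\alpha,n}(f_A)=c\,\big(n^{-1}\sum_jg_j-\operatorname{Leb}(A)\big)\in[-c,c]$. Sets of arbitrarily small measure containing $x_1,\dots,x_n$ bring this arbitrarily close to $c$. Their complements bring it arbitrarily close to $-c$.
\end{proof}

Thus, for each $\delta$, the bound \eqref{eq:claim} fails with probability one for all large $n$, and larger constants would not save it. For example, when $\alpha=1/2$, $\delta=0.05$ and $n=10^4$, its right side is below $0.112$ while the uniform deviation is $0.125$. The same example refutes Theorem 5.2 and Corollary 5.1 of \cite{HR}, whose right sides also tend to zero.

The faulty step in \cite{HR} is the equality, attributed to symmetry, that inserts the signs in the last display of the proof of Theorem 5.1. Exchanging $P_i$ with its ghost copy changes $X_Q$, and with it every summand. The exchange therefore does more than reverse the sign of the $i$th difference.

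\section{Risk Bounds for the Individual Problem}\label{sec:bounds}

We now give each example the signs of all the patterns it meets. Define
\begin{equation}\label{eq:T}
T(f):=\frac1n\Big[\sum_i\ve_ia_i+\sum_{i\ne j}(\ve_i+\ve_j)\frac{b_{ij}}{N_i}\Big],
\qquad
\cQ_n^*:=\E\sup_{f\in\cF}|T(f)-T(0)|,
\end{equation}
where $\sum_{i\ne j}$ runs over ordered pairs. We call $\cQ_n^*$ the \emph{corrected quasi-Rademacher complexity}. Deleting $\ve_j$ from \eqref{eq:T} gives exactly $\cQ_n$.

The one concentration result we use is McDiarmid's inequality \cite{McD}. Suppose $F$ is a function of $n$ independent variables, and altering any one of them changes $F$ by at most $d$. Then for $0<\eta<1$, with probability at least $1-\eta$,
\begin{equation}\label{eq:mcd}
F\le\E F+d\sqrt{n\ln(1/\eta)/2}.
\end{equation}
Two lemmas supply $d$ and $\E F$. The first slightly sharpens \cite[Lemma 5.1]{HR}, and the second replaces the faulty symmetrization.

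\begin{lemma}\label{lem:change}
If one pattern is replaced by another, and these two have at most $B$ elements each, then $\hR_{\alpha,n}(f)$ changes by at most $(1+\beta B)/n$.
\end{lemma}
\begin{proof}See Appendix \ref{app:change}.\end{proof}

\begin{lemma}\label{lem:sym}
Suppose $\E|P|^2<\infty$, and let $\kappa:=\sqrt{\operatorname{Var}|P|}\,/\,\E|P|$. For each $\sigma\in\{-1,1\}$,
\[
\E\sup_{f\in\cF}\sigma L_{\alpha,n}(f)\le2\cQ_n^*+\frac{1+\beta}{\sqrt n}+\frac{6\beta\kappa}{\sqrt{n-1}}.
\]
\end{lemma}
\begin{proof}See Appendix \ref{app:sym}.\end{proof}

Our main result is a two-sided form of \eqref{eq:claim} with $\cQ_n^*$ in place of $\cQ_n$.

\begin{theorem}\label{thm:main}
Suppose $|P|\le B$ almost surely, and let $0<\delta<1$. With probability at least $1-\delta$,
\[
\sup_{f\in\cF}|L_{\alpha,n}(f)|\le2\cQ_n^*+\sqrt{\frac{8B_\alpha^2\ln(2/\delta)}{n}}.
\]
\end{theorem}
\begin{proof}See Appendix \ref{app:main}.\end{proof}

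Since Lemma \ref{lem:sym} needs only a second moment, the argument extends to the geometric tails considered in \cite[Theorem 5.2]{HR}.

\begin{theorem}\label{thm:geom}
Suppose $\Pr[|P|>B]\le C\lambda^B$ for all $B\ge B_0$, where $C>0$ and $0<\lambda<1$. Let $0<\delta<1$, and assume that $B_n:=\lceil\ln(2Cn/\delta)/\ln(1/\lambda)\rceil\ge B_0$. Put $B_{n,\alpha}:=1+2\beta B_n$ and $v:=(\E|P|^2)^{1/2}$. With probability at least $1-\delta$,
\[
\sup_{f\in\cF}|L_{\alpha,n}(f)|\le2\cQ_n^*+\sqrt{\frac{B_{n,\alpha}^2\ln(4/\delta)}{2n}}+\frac{12v}{\sqrt n}.
\]
\end{theorem}

\begin{proof}
Form $Q'$ from $Q$ by replacing each pattern with more than $B_n$ elements by a fixed singleton. Since $\Pr[|P|>B_n]\le\delta/(2n)$, we have $\Pr[Q'\ne Q]\le\delta/2$. Regard $F_\sigma:=\sup_f\sigma(\hR_{\alpha,n}(f)-R_{\alpha,n}(f))$ as a function of the tuple of patterns, with $R_{\alpha,n}$ held fixed. Making the replacements one at a time, Lemma \ref{lem:change} and Cauchy--Schwarz give
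\[
\E F_\sigma(Q')-\E F_\sigma(Q)\le\E\big[2|P|\,\mathbf 1\{|P|>B_n\}\big]\le\sqrt2\,v/\sqrt n.
\]
Because $\kappa\le v$, $1\le v$ and $n-1\ge n/2$, Lemma \ref{lem:sym} now yields
\[
\E F_\sigma(Q')\le2\cQ_n^*+(2+7\sqrt2)v/\sqrt n\le2\cQ_n^*+12v/\sqrt n.
\]
Apply \eqref{eq:mcd} to $F_\sigma(Q')$ for each sign, with $d=B_{n,\alpha}/n$ and $\eta=\delta/4$, and take a union bound.
\end{proof}

Once $B_{n,\alpha}\ge5v$, as happens for all large $n$, the last two terms of this bound sum to at most $\sqrt{8B_{n,\alpha}^2\ln(4/\delta)/n}$. This is the remainder stated in \cite[Theorem 5.2]{HR}.

\medskip
\emph{Remark 1.} The factor $2$ in Theorem \ref{thm:main} cannot be lowered. In the example of Theorem \ref{thm:counter},
\[
T(f_A)-T(0)=\frac cn\sum_i\ve_ig_i+\frac2n\sum_i\ve_i\tilde\cL_\alpha(f_A;P_i,X_Q).
\]
Since $|\sum_i\ve_ig_i|\le(n+|\sum_i\ve_i|)/2$, we get $\cQ_n^*\le c/2+O(n^{-1/2})$. The uniform deviation is $c$.

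\medskip
\emph{Remark 2.} The usual reduction to disjoint pairs does not yield Theorem \ref{thm:main}. Keep the patterns and losses of Theorem \ref{thm:counter}, but let $f$ range over the indicators of finite families of disjoint two-point sets. Then $a_i=\alpha$ and $\sum_{j:\,j\ne i}b_{ij}\le\beta$, so $\cQ_n^*\le2\beta/(n-1)$. This class fits every labeling of $\lfloor n/2\rfloor$ disjoint pairs, so the Rademacher average of the $b_{ij}$ over those pairs is at least $\beta/2$.

\medskip
\emph{Remark 3.} No such gap can occur for $\cQ_n^*$. By the next result, it is essentially bounded by the deviation itself at half the sample size. Up to this halving, a constant factor and a term of order $B_\alpha/\sqrt n$, no valid replacement for $\cQ_n$ can be smaller.

\begin{proposition}\label{prop:converse}
If $|P|\le B$ almost surely and $n=2m\ge4$, then
\[
\cQ_n^*\le\E\sup_{f\in\cF}|L_{\alpha,m}(f)|+\frac{5B_\alpha}{\sqrt n}.
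\]
\end{proposition}
\begin{proof}See Appendix \ref{app:converse}.\end{proof}

\subsection{Estimating $\cQ_n^*$}

One sample and one draw of the signs determine $\cQ_n^*$ to the accuracy that \cite{HR} gives for $\cQ_n$.

\begin{theorem}
Suppose $|P|\le B$ almost surely, and let $0<\delta<1$. With probability at least $1-\delta$ over $Q$ and $\ve$,
\[
\Big|\cQ_n^*-\sup_{f\in\cF}|T(f)-T(0)|\Big|\le\sqrt{\frac{8B_\alpha^2\ln(2/\delta)}{n}}.
\]
\end{theorem}

\begin{proof}
Group the terms of $nT(f)$ by the index $i$, and alter the pair $(P_k,\ve_k)$. The group $i=k$ changes by at most $2(1+\beta)$. Every other group changes by at most $2\beta B/(n-1)$. This follows as in Appendix \ref{app:change}, since the values being averaged now lie between $0$ and $2\ve_i$. Hence $T(f)$ and $T(0)$ each change by at most $2B_\alpha/n$. Apply \eqref{eq:mcd} to the supremum and to its negative, with $d=4B_\alpha/n$ and $\eta=\delta/2$.
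\end{proof}

\appendix

\section{Proof of Lemma \ref{lem:change}}\label{app:change}

We must show that replacing $P_k$ changes $n\hR_{\alpha,n}(f)$ by at most $1+\beta B$.

\begin{proof}
The $k$th loss changes by at most $1$. For $i\ne k$, the $i$th loss is $a_i$ plus $\beta$ times the mean, over the observations in the other patterns, of a $[0,1]$-valued function determined by $f$ and $P_i$. The old and new means share $K:=\sum_{j\ne i,k}|P_j|\ge n-2$ observations, and both give each of these a weight of at least $1/(K+B)$. Removing that common weight leaves total weight $B/(K+B)$ in each mean. So the means differ by at most $B/(K+B)\le B/(n-1)$. Summing over $i\ne k$ completes the proof.
\end{proof}

\section{Proof of Lemma \ref{lem:sym}}\label{app:sym}

We must bound $\E\sup_f\sigma L_{\alpha,n}(f)$ by $2\cQ_n^*+(1+\beta)/\sqrt n+6\beta\kappa/\sqrt{n-1}$. Below, $\E_Q$ averages over the patterns only and $\E_\ve$ over the signs only.

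\begin{proof}
First we fix the denominators. Let $\bar R$ and $\bar T$ be $\hR_{\alpha,n}$ and $T$ with every $N_i$ replaced by its mean $N:=(n-1)\E|P|$. Since $b_{ij}\ge0$ and $\sum_{j:\,j\ne i}b_{ij}\le\beta N_i$, for every $f$ we have
\begin{equation}\label{eq:Delta}
|\hR_{\alpha,n}-\bar R|\le\Delta,\qquad|T-\bar T|\le2\Delta,
\qquad\text{where }\Delta:=\frac\beta n\sum_i\Big|1-\frac{N_i}{N}\Big|.
\end{equation}
By Cauchy--Schwarz, $\E\Delta\le\beta\kappa/\sqrt{n-1}$.

Next we split the sample. For $J\subseteq\{1,\dots,n\}$, let
\[
G_J:=\frac1n\Big[\sum_{i\in J}a_i+\frac2N\sum_{i,j\in J,\ i\ne j}b_{ij}\Big],
\]
which involves only the patterns indexed by $J$. Let $I:=\{i:\ve_i=1\}$. An index lies in $I$ with probability $1/2$, and a pair with probability $1/4$. Also, $\ve_i+\ve_j$ equals $2$ for pairs in $I$, equals $-2$ for pairs in $I^c$, and vanishes otherwise. Therefore
\begin{equation}\label{eq:key}
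\bar R=2\,\E_\ve G_I,\qquad\bar T=G_I-G_{I^c}.
\end{equation}
Write $Y^\circ:=Y-\E_QY$. Given the signs and the patterns indexed by $I$, the term $G_I^\circ$ is fixed and $G_{I^c}^\circ$ has mean zero. Applying Jensen's inequality once for each identity in \eqref{eq:key} gives
\begin{equation}\label{eq:jensen}
\E\sup_f\sigma\bar R^\circ\le2\,\E\sup_f\sigma G_I^\circ\le2\,\E\sup_f\sigma\bar T^\circ.
\end{equation}

It remains to remove the centering on the right. With $\bar\ve:=n^{-1}\sum_i\ve_i$, we have
\[
\E_Q\bar T=\bar\ve\,\Big(\E a_1+\frac{2\,\E b_{12}}{\E|P|}\Big).
\]
The factor in parentheses lies in $[0,1+\beta]$ by \eqref{eq:loss}. Since $\bar\ve$ is symmetric,
\begin{equation}\label{eq:center}
2\,\E\sup_f(-\sigma\E_Q\bar T)\le2(1+\beta)\,\E\max(-\sigma\bar\ve,0)=(1+\beta)\,\E|\bar\ve|\le\frac{1+\beta}{\sqrt n}.
\end{equation}
Combining \eqref{eq:Delta}, \eqref{eq:jensen} and \eqref{eq:center},
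\[
\E\sup_f\sigma L_{\alpha,n}
\le\E\sup_f\sigma\bar R^\circ+2\,\E\Delta
\le2\,\E\sup_f\sigma T+\frac{1+\beta}{\sqrt n}+6\,\E\Delta.
\]
Finally, $\E T(0)=0$, so $\E\sup_f\sigma T(f)=\E\sup_f\sigma(T(f)-T(0))\le\cQ_n^*$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

With $r:=B_\alpha\sqrt{\ln(2/\delta)/(2n)}$, the assertion is that $\sup_f|L_{\alpha,n}(f)|\le2\cQ_n^*+4r$ with probability at least $1-\delta$.

\begin{proof}
If $n\le3$, then $4r>1$ and there is nothing to prove. Let $n\ge4$, so that $n-1\ge3n/4$, and put $F_\sigma:=\sup_f\sigma L_{\alpha,n}(f)$. Since $1\le|P|\le B$, we have $\kappa\le(B-1)/2$. Lemma \ref{lem:sym} gives
\[
\E F_\sigma-2\cQ_n^*\le\frac{1+\beta+2\sqrt3\,\beta(B-1)}{\sqrt n}\le\frac{\sqrt3\,B_\alpha}{\sqrt n}\le3r,
\]
where the last step uses $\ln(2/\delta)\ge2/3$. By Lemma \ref{lem:change}, inequality \eqref{eq:mcd} applies to $F_\sigma$ with $d=B_\alpha/n$. Hence $F_\sigma\le\E F_\sigma+r$ with probability at least $1-\delta/2$. A union bound over $\sigma=\pm1$ finishes the proof.
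\end{proof}

\section{Proof of Proposition \ref{prop:converse}}\label{app:converse}

Write $\|Y\|:=\sup_{f\in\cF}|Y(f)|$ and $u:=B_\alpha/\sqrt n$. The assertion is that $\cQ_n^*\le\E\|L_{\alpha,m}\|+5u$. We keep the notation of Appendix \ref{app:sym}, and use $2\kappa\le B$ and $N,N_i\ge n-1$.

\begin{proof}
The coefficient of each sign in $nT(0)$ lies in $[0,1+\beta B]$, so $\E|T(0)|\le u$. By \eqref{eq:Delta}, $\E\|T-\bar T\|\le\beta B/\sqrt{n-1}\le u$. Hence \eqref{eq:key} gives
\[
\cQ_n^*\le\E\|G_I-G_{I^c}\|+2u.
\]

Turn $I$ into a set $J$ of size $m$ by adding or deleting $\big||I|-m\big|$ indices, chosen without reference to $Q$. The expected number of moves is at most $\sqrt n/2$. Each move changes each of the two $G$ terms by at most $(\alpha+4\beta B)/n\le2B_\alpha/n$. Therefore
\[
\E\|G_I-G_{I^c}\|\le\E\|G_J-G_{J^c}\|+2u.
\]

Now condition on $J$. Let $\hR_J$ be the empirical risk computed from the $m$ patterns indexed by $J$, with denominators $M_i:=\sum_{j\in J\setminus\{i\}}|P_j|$. As in \eqref{eq:Delta},
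\[
\|2G_J-\hR_J\|\le\frac\beta m\sum_{i\in J}\Big|1-\frac{2M_i}{N}\Big|.
\]
For $n\ge4$,
\[
\E\Big(1-\frac{2M_i}{N}\Big)^2=\frac{1+4\kappa^2(m-1)}{(n-1)^2}\le\frac{B^2m}{(n-1)^2}\le\frac{B^2}{n}.
\]
Thus $\E\|2G_J-\hR_J\|\le u$, and the same holds for $J^c$. Both $\hR_J-R_{\alpha,m}$ and $\hR_{J^c}-R_{\alpha,m}$ are distributed as $L_{\alpha,m}$, so
\[
\E\|G_J-G_{J^c}\|\le\tfrac12\E\|\hR_J-\hR_{J^c}\|+u\le\E\|L_{\alpha,m}\|+u.
\]
The three error terms add up to $5u$.
\end{proof}

\end{document}
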